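# How Many Labels Does a Move Need in Nonconvex Phase Unwrapping?

Claude

*Autonomous unpublished manuscript*

***Abstract*—For the classical $L^p$ phase unwrapping energy with $p\ge1$, a solution that no binary move improves is a global minimizer. We determine how far this principle extends to $0<p<1$, when quality maps are allowed. A move with $q$ labels adds to the wrap counts an integer image with at most $q$ distinct values. If $q-1>\exp(\pi\tan(\pi p/2))$, then on every graph each local minimum has energy within a factor of the optimum that depends only on $p$. If $q-1\le\exp(2/(1-p)-14)$, then there are 2-D images with binary quality maps for which this factor grows as a power of the wrap-count range $K$. The number of labels needed is therefore $e^{2/(1-p)}$, up to absolute constant factors. For binary moves on general graphs, the worst factor relative to solutions of range $K$ is exactly of order $K^{p(1-p)}$, and this order is attained on volumes with two slices. All results concern the worst local minimum; no running time bound is claimed.**

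***Index Terms*—Discontinuity preservation, energy minimization, graph cuts, jump moves, local minima, lower bounds, nonconvex potentials, phase unwrapping (PU).**

## I. Introduction

Radar interferometry, magnetic resonance imaging, and optical metrology all encode a physical quantity in a phase $\phi$, of which the sensor records only the principal value $\psi\in[-\pi,\pi)$. The two are related by

$$\phi=\psi+2k\pi,\qquad k\in\mathbb Z. \tag{1}$$

Phase unwrapping (PU) asks for the integers $k$. The task is easy when neighboring phases differ by less than $\pi$ [3], and difficult when the surface has discontinuities [2].

Path following methods [4] integrate phase differences along routes that avoid the inconsistencies. Minimum norm methods [5] instead minimize an $L^p$ measure of the mismatch between unwrapped and wrapped differences. Exact algorithms were given for $p=1$ in [6], [7] and for quadratic potentials in [8]. The PUMA algorithm of Bioucas-Dias and Valadão [1] covers every $p\ge1$. It rests on [1, Th. 1]: for convex potentials, any nonoptimal solution can be improved by adding a binary image. See also [9].

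Exponents $p<1$ are preferred for discontinuous surfaces, but the energy is then nonconvex, and for $p=0$ its minimization is NP-hard [10]; see [11] for later algorithms. For this regime, [1] proposes the jump moves of [12], which add $s$ times a binary image, together with a majorization of the binary problem. The choice of the majorizer and of the schedule of jump sizes is left open there. This raises two questions. What can the best such choices guarantee? And how much richer must the moves be for a local minimum to be nearly global?

### A. Contributions

We answer both questions for the classical (quantized) $L^p$ energy with quality maps. Call the distinct values of a move its *labels*.

1) For every $0<p<1$, finitely many labels suffice for a constant factor. Neither their number nor the factor depends on the graph, the weights, or the range of the phase (Theorem 1).

2) The least sufficient number of labels is $e^{2/(1-p)}$, up to absolute constant factors. The lower bound holds on the four-neighbor grid with binary quality maps, which is the model of [1] (Theorem 2). Thus two labels give the exact optimum at $p=1$, whereas at $p=0.95$ not even $10^{11}$ labels give a bounded factor.

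3) With two labels, the worst factor on general graphs, relative to solutions of range $K$, is of order $K^{p(1-p)}$ (Theorem 3). The example is a volume with two slices, and no majorizer or schedule can leave its local minimum. On general graphs, exactly three labels are needed for $0<p\le0.138$, and no finite number suffices for $p=0$.

Multiplicative bounds for local minima are known for expansion moves [13] and for interval, range, and rounding-based moves [14]–[16]. Those analyses assume that the pairwise cost is a distance between the labels of two sites. In PU, the cost depends on a label difference plus an offset, and in the presence of residues no relabeling removes the offsets. The generalized range moves of [17] apply to robust priors, with a guarantee of descent only.

Our upper bounds borrow from [13] and [14] the device of averaging over test moves built from a comparison solution, and from [14] the use of randomly shifted intervals. We know of no published result on the number of labels that PU requires.

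## II. Problem Formulation

Consider a finite graph of sites with oriented edges $e=(u,v)$ and weights $w_e\ge0$. The weights form the *quality map*, which is *binary* if all $w_e\in\{0,1\}$. A *2-D image* is a four-neighbor rectangular grid. A *two-slice volume* consists of two copies of such a grid, with corresponding sites joined.

For a function $\mu$ on the sites, write $\Delta\mu_e=\mu_v-\mu_u$. Let $\mathcal W$ denote wrapping into $[-\pi,\pi)$. A wrap-count image $\mathbf k$ determines $\phi$ by (1), and hence the integer mismatches

$$x_e(\mathbf k)\equiv\frac{\Delta\phi_e-\mathcal W(\Delta\phi_e)}{2\pi}=\Delta k_e+a_e,$$

where $a_e\in\{-1,0,1\}$ depends only on $\psi$. Up to the factor $(2\pi)^p$, the classical $L^p$ energy is

$$E(\mathbf k)\equiv F(x(\mathbf k)),\qquad F(x)\equiv\sum_e w_e|x_e|^p. \tag{2}$$

For $p=0$, we read $|t|^0$ as the indicator of $t\ne0$. Adding a constant to $\mathbf k$ does not change $E$.

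Let $q\ge2$. We call $x$ *$q$-stable* if

$$F(x+\Delta\mu)\ge F(x)$$

for every integer function $\mu$ with at most $q$ distinct values. We call $\mathbf k$ $q$-stable if $x(\mathbf k)$ is. The values of $\mu$, and the sets on which they are taken, are arbitrary. In particular, $\mathbf k$ is 2-stable exactly when no jump move of any size improves it.

Let $q(p)$ be the least $q\ge2$ for which some constant $C$ satisfies $E(\mathbf k)\le C\min E$ for all instances and all $q$-stable $\mathbf k$. Define $q_{\rm 2D}(p)$ in the same way, using only 2-D images with binary quality maps. As in [1], $\mathcal D_K$ is the set of wrap-count images with values in $\{0,\ldots,K\}$.

Unless stated otherwise, $0<p<1$. We write

$$\varepsilon\equiv1-p,\qquad R\equiv q-1,$$

and we often use the subadditivity $|a+b|^p\le|a|^p+|b|^p$.

## III. Local and Global Minimization: Multilabel Moves

We first derive an inequality satisfied by all stable images and deduce a sufficient number of labels. We then construct images showing that this number is necessary up to a constant factor.

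### A. Sawtooth Moves

Let $\mathbf k$ be $q$-stable, and let $\mathbf k^*$ be any wrap-count image. Put

$$x=x(\mathbf k),\quad y=x(\mathbf k^*),\quad \delta=\mathbf k-\mathbf k^*,\quad z=x-y=\Delta\delta.$$

Reversing an edge and negating $x_e$ and $y_e$ changes no cost, so we assume $z_e\ge0$.

Let $S$ be the set of edges with $|x_e|>2|y_e|$. Then

$$\begin{aligned}
&x_e\ge1,\quad x_e/2<z_e<3x_e/2, && e\in S,\\
&z_e\le3|y_e|,\quad |x_e|^p\le2|y_e|^p, && e\notin S.
\end{aligned} \tag{3}$$

The edges outside $S$ contribute at most $2E(\mathbf k^*)$ to $E(\mathbf k)$. To control the others, we test $\mathbf k$ with a sawtooth function of $\delta$, which takes $R$ steps down of size $s$ and then one step up of size $Rs$. Define

$$D_s(t)\equiv R|t-s|^p+|t+Rs|^p-q|t|^p. \tag{4}$$

*Lemma 1:* Let $s,\ell>0$ be real. Assume either that $\ell\ge2R\lceil s\rceil$, or that $R=1$ and $s\le1$. Then

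$$0\le\frac1{q\ell}\sum_{e\in S,\ z_e\le\ell}w_ez_eD_s(x_e)+(Rs)^p\sum_{e\notin S}w_e\min\Big(1,\frac{z_e}{\ell}\Big). \tag{5}$$

*Proof:* See the Appendix.

### B. A Sufficient Number of Labels

A sawtooth gains on discontinuities larger than its step and loses on much smaller ones. When all step sizes are combined, the balance is given by the identity

$$J\equiv\int_0^\infty D_s(1)\frac{ds}{s^2}=pR\Big[\pi\tan\frac{\pi p}{2}-\ln R\Big], \tag{6}$$

which is proved in the Appendix. The next theorem covers the case $J<0$.

*Theorem 1:* Let $0<p<1$ and $q-1>\exp(\pi\tan(\pi p/2))$. There is a constant $C_p$ such that, on every graph and for every quality map, each $q$-stable $\mathbf k$ satisfies

$$E(\mathbf k)\le C_p\min E.$$

*Proof:* See the Appendix.

Up to additive constants, the proof uses only moves with values in $\{0,s,\ldots,(q-1)s\}$, for integer $s$. For $q=2$, these are the jump moves.

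### C. Mapping Weighted Graphs Onto Phase Images

Our examples are most easily described on abstract graphs. The following lemma turns them into PU instances.

*Lemma 2:* Let $0\le p<1$. On a loopless multigraph with positive rational weights, let $x$ be a $q$-stable integer vector with $|x_e|\le N$. Let $\delta$ be a function on the vertices with values in $\{0,\ldots,N\}$. Then there are a two-slice volume with a binary quality map, a wrapped phase on it, a constant $\kappa>0$, and $\mathbf k,\mathbf k^*\in\mathcal D_{3N}$, such that $\mathbf k$ is $q$-stable and

$$E(\mathbf k)=\kappa F(x),\qquad E(\mathbf k^*)=\kappa F(x-\Delta\delta).$$

If the multigraph is planar, a 2-D image suffices.

*Proof:* See the Appendix.

All our examples have vertex set $\mathbb Z_N=\{0,\ldots,N-1\}$, with addition modulo $N$, and two kinds of edges:

- a *chord* of length $t$, with $1\le t<N$, is an edge $(i,i+t)$ with $x_e=t$;
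- a *flat edge* is an edge $(i,i+1)$ with $x_e=0$.

We always take $\delta_i=i$ and $y=x-\Delta\delta$. Then $y_e=N$ on chords with $i+t\ge N$, and $y_e=0$ on the other chords. On flat edges $y_e=-1$, except for one edge, where $y_e=N-1$. Hence $N$ flat edges of weight $b$ contribute at most $2bN$ to $F(y)$.

### D. A Necessary Number of Labels

Let $N=2^n$, $0\le h<n$, and $\lambda>1$. The *dyadic network* has all $N$ flat edges, each of weight $1/(\lambda-1)$. For each *level* $j=0,\ldots,h$, it also has the chords of length $2^j$ that start at multiples of $2^j$, each of weight $\lambda^j$. The chords are nested or disjoint, so the network is planar.

With $\lambda=2^{\varepsilon+\gamma}$, level $j$ contributes $N2^{j\gamma}$ to $F(x)$. We show that a small $\gamma>0$ is compatible with stability, unless the moves have exponentially many labels.

*Theorem 2:* Let $0<p<1$ and $1\le q-1\le\exp(2/(1-p)-14)$. There are $c,\alpha>0$, depending only on $p$ and $q$, with the following property. For every $K\ge6$, some PU instance on a 2-D image with a binary quality map has $\mathbf k,\mathbf k^*\in\mathcal D_K$ such that $\mathbf k$ is $q$-stable and

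$$E(\mathbf k)\ge cK^\alpha E(\mathbf k^*)>0.$$

*Proof:* See the Appendix.

Since $\pi\tan(\pi p/2)=\pi\cot(\pi\varepsilon/2)\le2/\varepsilon$, the two theorems combine as follows.

*Corollary 1:* For every $0<p<1$,

$$e^{-14}\,e^{2/(1-p)}\le q_{\rm 2D}(p)\le q(p)\le e^{2/(1-p)}+2.$$

## IV. Binary Moves

For two labels we can determine the growth in $K$, for every $0<p<1$. The extremal example is the *harmonic network*. It has all chords of lengths $t=1,\ldots,M$, where $M<N$, with weight $1/t$ for length $t$. It also has all flat edges, with a common weight $b$.

*Theorem 3:* Let $0<p<1$.

a) There is a constant $C_p$ such that, on every graph and for every quality map, each 2-stable $\mathbf k$ satisfies, for all $K\ge1$,

$$E(\mathbf k)\le C_pK^{p(1-p)}\min_{\mathcal D_K}E.$$

b) For every $K\ge6$, some PU instance on a two-slice volume with a binary quality map has $\mathbf k,\mathbf k^*\in\mathcal D_K$ such that $\mathbf k$ is 2-stable and

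$$E(\mathbf k)\ge\tfrac16K^{p(1-p)}E(\mathbf k^*)>0.$$

*Proof:* See the Appendix.

Algorithm 2 of [1] accepts a jump only if it lowers the energy. It therefore cannot leave the image in part b), whatever majorizer and schedule it uses, and neither can an exact binary solver. Part a) is the guarantee that an exact solver provides when run over all jump sizes. It is not asserted for the majorized algorithm, which may stop before reaching a 2-stable image.

The harmonic network also settles the case $p=0$.

*Proposition 1:* For $p=0$ and any fixed $q$, the ratio $E(\mathbf k)/\min E$ is unbounded over $q$-stable images on two-slice volumes with binary quality maps.

*Proof:* Take $M=N-1$ and $b=q(q-1)/2$. Suppose that a move $\mu$ with at most $q$ labels changes value on $B$ flat edges. These edges add $bB$ to the energy.

A chord of length $t$ becomes cheaper only if $\Delta\mu_e=-t$, which is possible for at most $b$ values of $t$. For each such $t$, at most $tB$ chords have $\Delta\mu_e\ne0$, and each saves at most $1/t$. The total saving is at most $bB$, so $x$ is $q$-stable.

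Finally, $F(x)\ge N\ln N$ and $F(y)\le(1+2b)N$. Apply Lemma 2. ∎

## V. Concluding Remarks

The equivalence of local and global minima on which PUMA rests has an approximate counterpart for every classical $L^p$ energy with $0<p<1$. The price is a number of labels that diverges as $p$ approaches the convex case. Table I lists some values.

**TABLE I.** Labels needed for a bounded factor on general graphs

| $p$ | $q(p)$ | Source |
|---|---|---|
| $0$ | $\infty$ | Proposition 1 |
| $(0,\,0.138]$ | $3$ | Theorems 1 and 3 |
| $1/2$ | between $3$ and $25$ | Theorems 1 and 3 |
| $0.95$ | above $10^{11}$, already in 2-D | Theorem 2 |
| $1$ | $2$ | [1], [9] |

Our examples use quality maps, and their size may be much larger than $K$. They exhibit bad local minima, without asserting that a particular initialization leads to them. We have not treated nonquantized potentials, and we have not optimized the constants. Two natural next questions are the exact value of $q(p)$ and the complexity of finding an improving sawtooth move in 2-D.

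## Appendix

Throughout, $E^*\equiv E(\mathbf k^*)$.

*Proof of Lemma 1:* Let $s'\in\{\lfloor s\rfloor,\lceil s\rceil\}$ be random with mean $s$. Independently, let $\theta$ be uniform on $[0,q\ell)$. The move

$$\mu_v=-s'\Big(\Big\lfloor\frac{\delta_v+\theta}{\ell}\Big\rfloor\bmod q\Big)$$

has at most $q$ labels, so its expected energy change is nonnegative. We bound the expected change of $|x_e|^p$ in three cases.

If $e\notin S$, then given $s'$, we have $\Delta\mu_e\ne0$ with probability at most $\min(1,z_e/\ell)$. In that event the change is at most $(Rs')^p$, and the mean of $(Rs')^p$ is at most $(Rs)^p$.

If $e\in S$ and $z_e\le\ell$, then $\Delta\mu_e$ equals $-s'$ with probability $Rz_e/(q\ell)$, equals $Rs'$ with probability $z_e/(q\ell)$, and vanishes otherwise. Given $s'$, the expected change is $z_eD_{s'}(x_e)/(q\ell)$. Since $x_e$ is a positive integer, $s\mapsto D_s(x_e)$ is concave between consecutive nonnegative integers. The mean of $D_{s'}(x_e)$ is therefore at most $D_s(x_e)$.

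If $e\in S$ and $z_e>\ell$, then (3) and either hypothesis give $x_e\ge R\lceil s\rceil\ge|\Delta\mu_e|$. All the $\mu_v$ have the same distribution, so $\Delta\mu_e$ has mean zero. By the concavity of $t^p$ on $[0,\infty)$, the expected change is nonpositive.

Summing with the weights $w_e$ gives (5). ∎

*Proof of (6):* The integral converges absolutely, because $D_s(1)$ is $O(s^2)$ at zero and $O(s^p)$ at infinity. With $\chi(s)=((1+s)^p-1)/s$, we have

$$\frac JR=\int_0^\infty\frac{|1-s|^p+(1+s)^p-2}{s^2}\,ds+\int_0^\infty\frac{\chi(Rs)-\chi(s)}s\,ds.$$

As $\chi(0+)=p$ and $\chi(\infty)=0$, Frullani's formula gives $-p\ln R$ for the second integral. Integration by parts turns the first into $p$ times

$$\int_1^\infty\frac{(s-1)^{p-1}}s\,ds+\lim_{\eta\downarrow0}\Big[\int_\eta^\infty\frac{(1+s)^{p-1}}s\,ds-\int_\eta^1\frac{(1-s)^{p-1}}s\,ds\Big].$$

The first term is the beta integral $\pi/\sin\pi p$. In the bracket, substitute $t=1/(1+s)$ and $t=1-s$, respectively. The resulting upper limits differ by $O(\eta^2)$, so the limit is

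$$\int_0^1\frac{t^{-p}-t^{p-1}}{1-t}\,dt=-\pi\cot\pi p,$$

by the reflection formula for the digamma function. The two terms add up to $\pi\tan(\pi p/2)$. ∎

*Proof of Theorem 1:* It suffices to treat the least admissible $q$, so that all constants depend only on $p$. Let $\mathbf k^*$ be a minimizer, and put $J(a)=\int_a^\infty D_s(1)s^{-2}ds$. This function is bounded. Since $J<0$, there is $a_0>0$ such that $J(a)\le J/2$ for $0<a\le a_0$. Set $x_0=1/a_0$ and $L=\max(4R,2x_0)$.

Apply (5) with $\ell=Ls$, and integrate against $ds/s$ over $s\ge1$. The coefficient of $w_e$, for $e\in S$, becomes

$$\frac{z_ex_e^{p-1}}{qL}\,J\Big(\max\Big(\frac1{x_e},\frac{z_e}{Lx_e}\Big)\Big).$$

By (3), this is at most $-|J|x_e^p/(4qL)$ when $x_e\ge x_0$, and it is bounded when $x_e<x_0$. For $e\notin S$, the coefficient is at most

$$R^p\int_0^\infty s^{p-1}\min\Big(1,\frac{z_e}{Ls}\Big)ds=\frac{(Rz_e/L)^p}{p\varepsilon}\le C|y_e|^p.$$

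Consequently,

$$\sum_{e\in S,\ x_e\ge x_0}w_ex_e^p\le CE^*+C\sum_{e\in S,\ x_e<x_0}w_e. \tag{7}$$

Now apply (5) with $s=1$ and $\ell=L$. Strict concavity gives $D_1(t)<0$ for all $t\ge1$, so no term of the first sum is positive. Every $e\in S$ with $x_e<x_0$ occurs in that sum, and such $x_e$ range over a fixed finite set of integers. Hence the total weight of these edges is at most $CE^*$. Together with (7) and (3), this proves the theorem. ∎

*Proof of Lemma 2:* Multiply the weights by a common denominator $\kappa$, and replace each edge by the corresponding number of parallel edges of weight one.

*Reducing the degrees.* Replace each vertex of degree $d$ by a $d\times d$ grid block, on which $x=0$ and $\delta$ is constant. Attach the $d$ incident edges to distinct vertices of the top row, following their cyclic order in the planar case. The new graph has maximum degree at most four, and it is planar if the old one was.

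To check stability, let $\mu$ be a move with at most $q$ labels on the new graph. Choose a uniformly random representative in each block, and let $\mu'$ be the move on the old graph given by the values at the representatives. It also has at most $q$ labels.

Join each top-row vertex to its representative by going down its column and then along the representative's row. Each vertical block edge is used at most once. Each horizontal block edge is used at most $d$ times, and only if its row is chosen, which has probability $1/d$. By subadditivity,

$$F_{\rm new}(x+\Delta\mu)\ge\mathbb E\,F_{\rm old}(x+\Delta\mu')\ge F_{\rm old}(x)=F_{\rm new}(x).$$

*Drawing on the grid.* Every planar graph of maximum degree at most four has a subdivision that is a subgraph of a square grid [18]. If our graph is not planar, draw it with finitely many simple crossings, and treat these temporarily as vertices of degree four. Dilate the grid drawing by the factor $2N+2$. At each crossing, lead one of the two strands over the other through the second slice. Give weight one to the grid edges used, and weight zero to all others.

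Each edge $e=(u,v)$ has become a path of at least $2N+2$ edges. Put $x_e$ on its first edge and zero on the others, and give its interior vertices the value $\delta_v$. Both energies are unchanged, and subadditivity again preserves stability.

*Defining the phase.* Set $\phi=0$ at the endpoints of all paths, and set $\phi=\delta=0$ at unused sites. Along the path of $e$, let $\phi$ jump to $2\pi x_e$ on the first edge and then return linearly to zero. The return steps are smaller than $\pi$ in absolute value, so the mismatches are the prescribed ones.

Let $\psi=\mathcal W(\phi)$, $\mathbf k=(\phi-\psi)/2\pi$, and $\mathbf k^*=\mathbf k-\delta$. Both images have values in $[-2N,N]$. Adding $2N$ places them in $\mathcal D_{3N}$. ∎

*Proof of Theorem 2:* Consider the dyadic network with $\lambda=2^{\varepsilon+\gamma}$, where $\gamma\in(0,1/2]$ will be chosen independently of $n$ and $h$. Let $\mu$ be a move with at most $q$ labels. We must show that its energy change $\Delta F$ is nonnegative.

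*Step 1: Negative levels.* We have $1/(\lambda-1)=\sum_{i<0}\lambda^i$ and $|a|^p\ge|2^i+a|^p-2^{ip}$. We may therefore bound the contribution of the flat edges from below by that of levels $i=-1,-2,\ldots$, where level $i$ is a copy of the cycle of flat edges with weight $\lambda^i$ and mismatch $2^i$. Thus

$$\Delta F\ge\sum_{i\le h}2^{i(1+\gamma)}\sum_{e\text{ of level }i}\Big(\big|1+2^{-i}\Delta\mu_e\big|^p-1\Big). \tag{8}$$

An edge of level $i$ has *children* at level $i-1$, which form a path with the same endpoints. There are two children if $i\ge1$ and one otherwise.

*Step 2: Threads.* The intervals between consecutive values of $\mu$ will be called *gaps*. There are at most $R$ of them. An edge is *ascending* or *descending* according to the sign of $\Delta\mu_e$, and it *crosses* the gaps between its two end values.

If a descending edge crosses a gap, then exactly one of its children crosses that gap, and does so downward. The pairs (descending edge, gap that it crosses) therefore split into finitely many chains, which we call *threads*. A thread $\tau$ starts at some level and contains one edge of that level and of every lower level. Let $\sigma_\tau$ be the length of its gap. When level $i$ is under discussion, we write $u_\tau=2^{-i}\sigma_\tau$.

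Define $H(u)=((1+Ru)^p-1)/R$, and note that $0\le H(u)\le pu$. Suppose that an ascending edge of level $i$ crosses gaps of lengths $2^iu_r$. Padding this list with zeros to length $R$ and applying Jensen's inequality gives

$$\Big(1+\sum_ru_r\Big)^p-1\ge\sum_rH(u_r).$$

Each level is a closed cycle, so it crosses each gap upward as often as downward. The inner sum in (8) is therefore at least

$$\sum_{e\text{ descending}}\Big[|1-u_e|^p-1+\sum_{\tau\text{ through }e}H(u_\tau)\Big], \tag{9}$$

where $u_e=2^{-i}|\Delta\mu_e|=\sum_{\tau\text{ through }e}u_\tau$.

Call a descending edge *short* if $u_e\le2$, and call a thread *active* if it contains a short edge. An active thread has a lowest level $j_\tau$ at which its edge is short, and $2^{j_\tau}\ge\sigma_\tau/2$. Define its *credit* at level $i$ by

$$c_\tau(i)=p\,u_\tau\,\big(4\cdot2^{j_\tau-i}\big)^{-\varepsilon}\quad\text{if }i<j_\tau,$$

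and by $c_\tau(i)=0$ otherwise.

*Step 3: One descending edge.* Let $e$ be descending, of level $i$. Let $u$ and $c$ be the sums of $u_\tau$ and $c_\tau(i)$ over the active threads through $e$. We claim that

$$|1-u_e|^p-1\ge c-p\min(u,2)-2\varepsilon\min(u^2,1). \tag{10}$$

Suppose first that $e$ is short. Then $u=u_e$ and $c=0$. For $u\le1$, we have $(1-u)^p\ge1-pu-\varepsilon u^2$, because the coefficients of $u^2,u^3,\ldots$ in the binomial series are negative and sum to $-\varepsilon$. For $1\le u\le2$, the left side of (10) is at least $-1$, and the right side is at most $-p-2\varepsilon<-1$.

Suppose next that $e$ is not short. Clearly $c\le pu$. We also have $c\le u^p$, as we now show. The threads through $e$ with $j_\tau=j>i$ have distinct gaps, and they all pass through the ancestor of $e$ at level $j$. If there are any such threads, that ancestor is short, so their $u_\tau$ sum to at most $2\cdot2^{j-i}$.

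For the threads with $j_\tau>i$, place intervals of lengths $u_\tau$ side by side, starting at zero, in order of increasing $j_\tau$. The interval of $\tau$ ends before $4\cdot2^{j_\tau-i}$. Hence $c_\tau(i)$ is at most the integral of $pt^{-\varepsilon}$ over that interval. Summing gives $c\le u^p$.

If $u\le2$, the left side of (10) is nonnegative and $c-pu\le0$. If $u>2$, the left side is at least

$$(u-1)^p-1\ge u^p-2\ge c-2p-2\varepsilon.$$

This proves (10).

We now distribute the negative terms of (10) among the active threads through $e$, using

$$\min(u,2)\le\sum_\tau\min(u_\tau,2),\qquad \min(u^2,1)\le2\sum_\tau\min(Ru_\tau^2,u_\tau,1). \tag{11}$$

The first inequality is clear, and so is the second if some $u_\tau\ge1$. Otherwise write $u=u'+u''$, where $u'$ collects the terms with $Ru_\tau<1$. The function $\min(t^2,1)$ is 2-Lipschitz, so $\min(u^2,1)\le(u')^2+2u''$. As there are at most $R$ terms, the Cauchy–Schwarz inequality bounds $(u')^2$ by the sum of the corresponding $Ru_\tau^2$. This gives (11).

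*Step 4: Summing along a thread.* Define

$$\Phi(u)=H(u)-p\min(u,2)-4\varepsilon\min(Ru^2,u,1).$$

Combine (8)–(11), and discard the nonnegative terms $H(u_\tau)$ of the inactive threads. We obtain

$$\Delta F\ge\sum_{\tau\text{ active}}\ \sum_i2^{i(1+\gamma)}\big[c_\tau(i)+\Phi(2^{-i}\sigma_\tau)\big],$$

where $i$ runs over the levels of $\tau$. Above these levels we have $2^{-i}\sigma_\tau\le2$, and $\Phi\le0$ on $[0,2]$. The inequality therefore remains true if $i$ runs over $\mathbb Z$.

The credit terms of $\tau$ form a geometric series with sum $p4^{-\varepsilon}\sigma_\tau2^{j_\tau\gamma}/(\lambda-1)$. Since $2^{j_\tau}\ge\sigma_\tau/2$, we conclude that

$$\Delta F\ge\sum_{\tau\text{ active}}\sigma_\tau^{1+\gamma}B(\gamma,\sigma_\tau),$$

where

$$B(\gamma,\sigma)=\frac{p\,4^{-\varepsilon}2^{-\gamma}}{2^{\varepsilon+\gamma}-1}+\sum_{u\in\sigma2^{\mathbb Z}}\frac{\Phi(u)}{u^{1+\gamma}}.$$

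The function $\Phi$ is $O(u^2)$ at zero and $O(u^p)$ at infinity. Hence the series converges absolutely and uniformly on $[0,1/2]\times[1,2]$, and $B$ is continuous there. Moreover, $B(\gamma,2\sigma)=B(\gamma,\sigma)$. It thus suffices to show that $B(0,\sigma)>0$ for all $\sigma$. By compactness, $B$ is then positive for all sufficiently small $\gamma>0$, and we fix such a $\gamma$ for which $\lambda$ is rational.

*Step 5: Estimating $B(0,\sigma)$.* By concavity, $H(u)/u\ge p(1+Ru)^{-\varepsilon}$.

If $Ru<1$, then $(1+Ru)^{-\varepsilon}\ge1-\varepsilon Ru$ gives $\Phi(u)/u\ge-5\varepsilon Ru$. These terms sum to at least $-10\varepsilon$.

If $Ru\ge1$, then

$$\Phi(u)/u\ge p(2Ru)^{-\varepsilon}-(1+3\varepsilon)\min(1,2/u).$$

The least such value of $Ru$ is below two, so the positive parts sum to at least $p4^{-\varepsilon}/(1-2^{-\varepsilon})$. At most $\log_2R+2$ values of $u$ lie in $[1/R,2)$, and the sum of $2/u$ over the values $u\ge2$ is at most two. Therefore

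$$B(0,\sigma)\ge p4^{-\varepsilon}\coth\frac{\varepsilon\ln2}2-(1+3\varepsilon)(\log_2R+4)-10\varepsilon.$$

We now use $\coth t\ge1/t$, $p4^{-\varepsilon}\ge1-2.4\varepsilon$, and $\ln R\le2/\varepsilon-14$. They give

$$(\ln2)B(0,\sigma)\ge\frac2\varepsilon-4.8-(1+3\varepsilon)\Big(\frac2\varepsilon-11.2\Big)-7\varepsilon=0.4+26.6\,\varepsilon>0.$$

Hence $x$ is $q$-stable, for all $n$ and $h$.

*Step 6: The energy ratio.* Let $N=2^n$ be the largest power of two not exceeding $K/3$, and let $h=\lfloor n\varepsilon/(\varepsilon+\gamma)\rfloor$, so that $\lambda^h\le N^\varepsilon$. Each level $j=0,\ldots,h$ has exactly one chord with $y_e\ne0$. Thus

$$0<F(y)\le N^p\sum_{j=0}^h\lambda^j+\frac{2N}{\lambda-1}\le\frac{\lambda+2}{\lambda-1}\,N.$$

On the other hand, $F(x)\ge N2^{h\gamma}\ge2^{-\gamma}N^{1+\alpha}$, where $\alpha=\varepsilon\gamma/(\varepsilon+\gamma)$. The network is planar, so Lemma 2 completes the proof. ∎

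*Proof of Theorem 3a):* Here $R=1$ and $\mathbf k^*\in\mathcal D_K$. For $t\ge0$, define

$$\Gamma(t)\equiv\int_0^tD_1(v)\,dv=\int_0^1\big[(t+v)^p-|t-v|^p\big]dv.$$

The second expression shows that $0<\Gamma(t)\le Ct^{-\varepsilon}$ for $t>0$. Since $\Gamma'(0)=2$, we also have $\Gamma(t)\ge ct$ on $[0,1]$. Here and below, $c$ and $C$ are positive constants depending only on $p$.

Let $L\ge4$ and $T\ge1$. Lemma 1 applies with $\ell=Ls^{1/\varepsilon}$ for every $s>0$. Multiply (5) by $2\ell s^{-p-2}$ and integrate over $0<s\le T$. Write $s_e=(z_e/L)^\varepsilon$.

For $e\in S$, the coefficient of $w_e$ is zero if $s_e>T$. Otherwise, since $D_s(x_e)=s^pD_1(x_e/s)$, it is

$$z_e\int_{s_e}^TD_s(x_e)\frac{ds}{s^{p+2}}=\frac{z_e}{x_e}\Big[\Gamma\Big(\frac{x_e}{s_e}\Big)-\Gamma\Big(\frac{x_e}T\Big)\Big].$$

By (3), $s_e\le x_e$ and $x_e/s_e\ge(2L/3)^\varepsilon x_e^p$. In both cases, then, the coefficient is at most

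$$CL^{-\varepsilon^2}x_e^{-p\varepsilon}-c\,\frac{x_e}T\,\mathbf 1[x_e\le T].$$

For $e\notin S$, the coefficient is at most

$$2\int_0^\infty\min(Ls^{1/\varepsilon},z_e)\frac{ds}{s^2}=\frac2pL^\varepsilon z_e^p\le CL^\varepsilon|y_e|^p.$$

Taking the supremum over $T$, we obtain

$$A\equiv\sup_{T\ge1}\frac1T\sum_{e\in S,\ x_e\le T}w_ex_e\le CL^\varepsilon E^*+CL^{-\varepsilon^2}\sum_{e\in S}w_ex_e^{-p\varepsilon}.$$

The number $A$ is finite. For each $i\ge0$, the edges of $S$ with $2^{i-1}<x_e\le2^i$ have total weight at most $2A$. The last sum is therefore at most $CA$. Fixing $L$ large enough, in terms of $p$ only, gives $A\le CE^*$. The same dyadic decomposition now yields, for every integer $M\ge1$,

$$\sum_{e\in S,\ x_e\le M}w_ex_e\le CME^*,\qquad\sum_{e\in S,\ x_e\le M}w_ex_e^p\le CM^pE^*. \tag{12}$$

For the larger mismatches, sum the energy changes of the binary moves $-M\,\mathbf 1[\delta>\theta]$ over all $\theta\in\mathbb Z$. Edge $e$ is affected by exactly $z_e$ of these moves, so

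$$0\le\sum_ew_ez_e\big(|x_e-M|^p-|x_e|^p\big).$$

If $e\in S$ and $x_e>M$, its term is at most $-pMw_ex_e^p/2$, by concavity and (3). Every other term is at most $w_ez_eM^p$. For $e\notin S$, the bound $|y_e|\le K+1$ gives $z_e\le3(2K)^\varepsilon|y_e|^p$. Using (12), we find

$$\sum_{e\in S,\ x_e>M}w_ex_e^p\le CM^{-\varepsilon}(M+K^\varepsilon)E^*.$$

Hence $E(\mathbf k)\le C\big[M^p+(K/M)^\varepsilon\big]E^*$. Take $M=\lceil K^\varepsilon\rceil$. ∎

*Proof of Theorem 3b):* Use the harmonic network with $b=1/2$. Up to a constant, a binary move is $s\mathbf 1_U$, with $s$ a positive integer and $U\subseteq\mathbb Z_N$.

Let $g(t)$ be the number of $i\in U$ with $i+t\notin U$. This is also the number of $i\notin U$ with $i+t\in U$. With $R=1$ in (4), the energy change is

$$\Delta F=g(1)s^p+\sum_{t=1}^M\frac{g(t)}tD_s(t). \tag{13}$$

We need three facts.

First, among all sets of $2M+1$ consecutive integers, the one centered at zero has the least sum of $|t|^p$. Hence

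$$s^p+\sum_{t=1}^MD_s(t)=\sum_{t=-M}^M\big(|t+s|^p-|t|^p\big)\ge0. \tag{14}$$

Second, $g(t+t')\le g(t)+g(t')$. This implies

$$G(T)\equiv\sum_{t=1}^T\frac{g(t)}t\ge g(T),$$

a known inequality for subadditive sequences, which appeared in the 1999 Asian Pacific Mathematics Olympiad. The standard probabilistic proof observes that the cycle lengths of a uniformly random permutation of $T$ elements sum to $T$, and that the expected number of cycles of length $t$ is $1/t$. For $T\ge2$, the inequality is equivalent to $G(T)/T\le G(T-1)/(T-1)$. Thus $G(T)/T$ is nonincreasing, with values in $[0,g(1)]$.

Third, $D_s(t)$ decreases on $[0,s]$, as differentiation shows. On $[s,\infty)$ it is negative and increasing, because $t^p$ is strictly concave and its derivative is convex.

If $D_s(M)\ge0$, every term of (13) is therefore nonnegative. Otherwise, put $d_t=D_s(t)$ for $t\le M$, $d_{M+1}=0$, and $T_0=\min(s,M)$. The difference $d_T-d_{T+1}$ is nonnegative for $T<T_0$ and nonpositive for $T_0\le T\le M$. Summation by parts and (14) give

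$$\begin{aligned}
\sum_{t=1}^M\frac{g(t)}td_t&=\sum_{T=1}^M\frac{G(T)}T\,T(d_T-d_{T+1})\\
&\ge\frac{G(T_0)}{T_0}\sum_{T=1}^MT(d_T-d_{T+1})=\frac{G(T_0)}{T_0}\sum_{t=1}^Md_t\ge-g(1)s^p.
\end{aligned}$$

So $\Delta F\ge0$ in both cases, and $x$ is 2-stable.

Finally, take $N=\lfloor K/3\rfloor\ge K/4$ and $M=\lfloor N^\varepsilon\rfloor$. Then

$$F(x)=N\sum_{t=1}^Mt^{p-1}\ge NM^p,\qquad 0<F(y)\le MN^p+N\le2N.$$

Since $p\varepsilon\le1/4$, the ratio is at least $N^{p\varepsilon}/4\ge K^{p\varepsilon}/6$. Lemma 2 completes the proof. ∎
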